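# The Limits of Black-Box Pruning in Dual-Tree Bregman Range Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far black-box pruning for Bregman range search extends from one query to a ball of queries. This extension, known as dual-tree search, requires bounds on the least and greatest divergence between two Bregman balls. For a single query, Cayton obtained exact tests by line search, and he asked about the dual-tree case. We study rules that see the two balls and access the base function through values and gradients.

Suppose such a rule is correct for every Bregman divergence on $\mathbb R^D$ and makes $N$ evaluations, with $N$ superpolynomial and subexponential in $D$. Then the distance at which it can separate two Euclidean balls of radius $r$ has the sharp threshold $(1+o(1))\,rD/\ln N$.

When the curvature of the base function is known to lie in $[1,\kappa]$, we give a convex relaxation that is optimal input by input. On every input whose curvature stays away from the ends of this interval, a dimension-free number of evaluations solves the relaxation to within any fixed fraction of the input's scale. Beating it by such a fraction takes $e^{\Omega(D)}$ evaluations. The relaxation loses at most a factor $\kappa$ in each bound, and both factors are best possible.

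## 1 Introduction

Many statistical computations issue one range query for each point of a dataset. Neighborhood graphs, point-correlation statistics and kernel sums are examples. Dual-tree methods [15] share work among these queries. They place the queries in a tree of their own and accept or reject a whole block of query–database pairs at once.

Cayton [11] showed how to answer a single range query under an arbitrary Bregman divergence with a tree of Bregman balls. One of his two pruning tests is a non-convex program, yet both reduce to a line search that uses nothing about the form of the divergence. His conclusion asks whether the dual-tree approach can be used with the same trees, and anticipates that the bounds will be harder to obtain.

We answer this question for pruning rules that, like his, see only the balls and treat the base function as a black box.

First, his generality cannot be kept. Consider a rule that is correct for all Bregman divergences, and give it the squared Euclidean distance. At any fixed ratio of separation to radius, it needs exponentially many evaluations to make one exclusion. For superpolynomial, subexponential budgets $N$, the ratio at which exclusion becomes possible is $(1+o(1))D/\ln N$. Reversing the orientation of the query balls lowers it to $(1+o(1))\sqrt{D/\ln N}$.

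Second, a known curvature interval $[1,\kappa]$ restores efficient pruning, and we identify the best bounds available. They are obtained by allowing the two points to move into extra dimensions, where the base function is extended adversarially. The resulting problem is convex. For every input with curvature in $[1+\varepsilon,\kappa-\varepsilon]$, we solve it to additive error $\varepsilon$ times the scale of the input, using $\mathrm{poly}(\kappa/\varepsilon)$ evaluations. We also prove that no correct rule with a subexponential budget beats it by more than that error on even one such input.

Third, these bounds are exact for a single query. For a ball of queries they are within a factor $\kappa$ of the truth, and any smaller worst-case factor, for either test, requires exponentially many evaluations.

## 2 Background

**Definition 1.** A *base function* is a strictly convex, differentiable $f:\mathbb R^D\to\mathbb R$. Its Bregman divergence and Bregman balls are
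$$d_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad B_f(\mu,R)=\{x: d_f(x,\mu)\le R\}.$$

The balls are compact and convex. Adding an affine function to $f$ changes no divergence.

We write $f\in\mathcal C[a,b]$, and say that $f$ has curvature in $[a,b]$, if $f-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-f$ are convex. For $a>0$, such an $f$ is a base function with $b$-Lipschitz gradient, and it satisfies the standard inequalities
$$\tfrac a2\|x-y\|^2\le d_f(x,y)\le\tfrac b2\|x-y\|^2,\qquad 2a\,d_f(x,y)\le\|\nabla f(x)-\nabla f(y)\|^2\le 2b\,d_f(x,y).\tag{1}$$
Conditions of this kind underlie many guarantees for Bregman clustering and search [1, 2, 4].

The Bregman ball tree (BB-tree) was introduced for nearest neighbors in [10] and applied to range search in [11]. Pham and Wagner [18] develop kd-trees for decomposable divergences. These methods compare one query with one cell. Amizadeh, Thiesson and Hauskrecht [6] give a Bregman dual-tree method, but it computes the *sum* of the divergences in a block, whereas range search needs the extremes. The lower bounds of Abdullah and Venkatasubramanian [3] concern near neighbor data structures. We know of no earlier result on the complexity of the ball-to-ball bounds.

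Our tools have several sources. Hiding a feature in a direction nearly orthogonal to all queries is a classical method for oracle lower bounds in convex geometry [9]. Eisenbrand, Rothvoss, Russo and Skorupinski [14] recently used it to show that $D/\log D$ is the approximation threshold for containment of general convex bodies. They also prove a lower bound that holds for every zonotope. Those results do not settle our problem, since our two bodies come from one function and their containment problem is easy [11].

Encoding an unknown function by interpolation inequalities and a Gram matrix is the performance estimation method of Drori and Teboulle [13] and Taylor, Hendrickx and Glineur [20]. It was applied to Bregman optimization methods in [12]. Turning the gap of a relaxation into a matching hardness result is in the spirit of Raghavendra [19] and Vondrák [21].

## 3 Dual-tree search with BB-trees

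A BB-tree is a hierarchical partition in which each node stores a Bregman ball containing its points. Build one on the database and one on the queries, and suppose we want all pairs with $d_f(x,q)\le\gamma$. At a database node $B_f(\mu,R)$ and a query node $B_f(\nu,S)$, the relevant quantities are
$$m(f)=\inf d_f(x,q),\qquad M(f)=\sup d_f(x,q),\qquad x\in B_f(\mu,R),\ q\in B_f(\nu,S).$$
Exclusion pruning is valid if $m(f)>\gamma$, and inclusion pruning is valid if $M(f)\le\gamma$. Otherwise the search splits a node and recurses. The case $S=0$ is the one solved in [11].

### 3.1 Pruning rules

**Definition 2.** A *rule* is a deterministic algorithm that receives $(\mu,R,\nu,S)$, evaluates $(f(z),\nabla f(z))$ at adaptively chosen points $z$, and returns numbers $\ell$ and $u$, where $u$ may be infinite. It is *sound* for a class of base functions if $\ell\le m(f)$ and $M(f)\le u$ for every $f$ in the class.

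All our oracle lower bounds use one observation. If $F$ is in the class and has the same values and gradients as $f$ at the evaluated points, then the rule cannot tell them apart. Its output on $f$ therefore satisfies
$$\ell\le m(F),\qquad u\ge M(F).\tag{2}$$

This argument also covers randomized rules that never err. It covers evaluations of the conjugate $f^*$ and its gradient as well, because those at $y$ are determined by an evaluation of $f$ at $\nabla f^*(y)$. In particular, the secant line searches of [11] are covered.

### 3.2 Interpolation

A *jet* is a triple $J=(x,g,v)$ of a point, a gradient and a value. Write $j(z)=(z,\nabla f(z),f(z))$ for the jets of the input. For jets $J,J'$ and $\kappa>1$, put
$$d(J,J')=v-v'-\langle g',x-x'\rangle,$$
$$\Phi(J,J')=d(J,J')-\tfrac12\|x-x'\|^2-\frac{\|g-g'-(x-x')\|^2}{2(\kappa-1)}.$$

**Theorem 1** (Interpolation [7, 20]). *A family of jets in a Euclidean space consists of jets of one function in $\mathcal C[1,\kappa]$ if and only if $\Phi(J,J')\ge0$ for all ordered pairs in the family.*

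For infinite families this is [7, Proposition 2.1 and Theorem 2.4], applied after subtracting $\frac12\|\cdot\|^2$.

It follows that a finite family with $d(J,J')>0$ for all $J\ne J'$ consists of jets of some base function. To see this, multiply all gradients and values by a large constant, apply the theorem with $\kappa$ large, and divide by the constant again.

We also use another form of $\Phi$. Define the paraboloids
$$U_J(y)=v+\langle g,y-x\rangle+\tfrac\kappa2\|y-x\|^2,\qquad L_J(y)=v+\langle g,y-x\rangle+\tfrac12\|y-x\|^2.$$
Completing the square gives
$$\Phi(J,J')=\min_y\,\big(U_J(y)-L_{J'}(y)\big).\tag{3}$$

## 4 Computation of ball-to-ball bounds

We first treat rules that must be sound for all base functions, and then rules that know a curvature interval.

### 4.1 Arbitrary divergences

Throughout this subsection the input is
$$f=\tfrac12\|\cdot\|^2,\qquad R=S=r^2/2>0,\qquad \nu-\mu=\Delta e,$$
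with $e$ a unit vector and $\Delta\ge0$. Moving the origin changes $f$ by an affine function, so we place the origin wherever convenient. We also consider the variant in which the query ball is *reversed*, that is, replaced by $\{q:d_f(\nu,q)\le S\}$.

**Claim 1.** *Suppose a rule is sound for all base functions and makes at most $N\ge1$ evaluations on this input. Assume that $K=(D-1)/(2\ln 2N)>1$, and let $\rho=r\sqrt{K^2-1}$. Then*
$$\ell\le\max\{0,\ \tfrac12\Delta(\Delta-2\rho)\},\qquad u\ge\tfrac12(\Delta+\rho)^2.$$
*In the reversed variant, $\ell\le0$ whenever $\Delta<r\sqrt{2(K-1)}$.*

*Proof.* Take $\mu=0$, and let $Z$ consist of $\mu$, $\nu$ and the evaluated points. Write $z^\perp$ for the component of $z$ orthogonal to $e$.

A uniform unit vector in $\mathbb R^n$ has inner product at least $h\in[0,1)$ with a given unit vector with probability at most $\exp(-nh^2/2)$ [8, Lemma 2.2]. By a union bound, some unit vector $w\perp e$ has $\langle w,z\rangle\le\|z^\perp\|/\sqrt K$ for all $z\in Z$. Hence, for $a\in\mathbb R$, $t\ge0$ and $z\in Z$,
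$$\langle z,ae+tw\rangle-\tfrac12\|z\|^2\le \frac{a^2}2+\frac{t^2}{2K}.$$

For scalars $a,g$ and $s,t\ge0$, consider the jet
$$J=\big(ae+tw,\ ge+sw,\ (a^2+r^2)/2\big).$$
Applying the last inequality to its point and to its gradient gives, for all $z\in Z$,
$$d(J,j(z))\ge\frac{r^2-t^2/K}2,\qquad d(j(z),J)\ge ts-\frac{s^2}{2K}-\frac{r^2+(a-g)^2}2.\tag{4}$$
Also $d(J,j(ae))=r^2/2$.

Let $0\le\sigma<\rho$. Choose $t$ with $r^2+\sigma^2<Kt^2<K^2r^2$, and set $s=Kt$. Both bounds in (4) are then positive whenever $|a-g|=\sigma$.

To bound $u$, take $(a,g)=(\Delta,\Delta+\sigma)$. Some base function $F$ has the jet $J$ and all the jets $j(z)$, $z\in Z$. The point of $J$ lies in $B_F(\nu,S)$, and
$$d(j(\mu),J)=\tfrac12g^2+ts-\tfrac12(r^2+\sigma^2)>\tfrac12(\Delta+\sigma)^2.$$
Apply (2) and let $\sigma\uparrow\rho$.

To bound $\ell$, we may assume $\Delta>0$. Require also $\sigma<\Delta/2$, and let $J_1,J_2$ be given by $(a,g)=(0,\sigma)$ and $(\Delta,\Delta-\sigma)$. Then
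$$d(J_1,J_2)=d(J_2,J_1)=\tfrac12\Delta(\Delta-2\sigma)>0.$$
So both jets can be interpolated together with those of $Z$, and their points lie in the respective balls. Apply (2) and let $\sigma\uparrow\min\{\rho,\Delta/2\}$.

In the reversed variant, take instead $(a,g)=(0,\Delta)$ and $s=t$ with $t^2=r^2+\Delta^2/2<Kr^2$. Both bounds in (4) equal $(r^2-t^2/K)/2>0$, and $d(J,j(\mu))=d(j(\nu),J)=r^2/2$. The two balls of the interpolant thus share a point, and $\ell\le0$. $\square$

In particular, at any fixed $\Delta/r$, returning $\ell>0$ takes $e^{\Omega(D)}$ evaluations. We now show that both separation thresholds have the right leading constant.

**Claim 2.** *Let $D\to\infty$, with $\ln N/\ln D\to\infty$ and $\ln N/D\to0$. For some $K'=(1+o(1))D/(2\ln N)$, there is a rule with at most $N$ evaluations, sound for all base functions, that on the above input returns*
$$\ell=\tfrac14\Delta^2-\Delta r-(rK')^2,\qquad u=(\Delta+3rK')^2.$$
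*In the reversed variant there is one that returns $\ell=\frac12\Delta^2-2\Delta r-r^2K'$.*

*Consequently, the threshold on $\Delta/r$ for returning $\ell>0$ is $(1+o(1))D/\ln N$. In the reversed variant it is $(1+o(1))\sqrt{D/\ln N}$.*

*Proof.* We begin with a standard covering argument. Define $h>0$ by $(1-h^2)^{-D/2}=N/D^3$, so that $h^2=(2+o(1))\ln N/D$. For a unit vector $y$, the spherical cap $\{v:\langle v,y\rangle\ge h\}$ has at least the area of its base. Its normalized measure is therefore at least $p=(1-h^2)^{D/2}/(2D)$.

Take a $(1/D)$-net of the sphere of size at most $(3D)^D$. With positive probability, $\lceil 2D\ln(3D)/p\rceil=o(N)$ random unit vectors meet the caps around all net points. Add $\pm e$ and call the resulting set $V$. Its convex hull contains the centered ball of radius $h-1/D$. Define $K'$ so that this radius is $1/\sqrt{K'}$.

With $c=(\mu+\nu)/2$, the rule evaluates at $\mu$, at $\nu$, and on the sets
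$$\mu+rV,\qquad\nu+rV,\qquad c+rK'V,\qquad 2\nu-\mu+3rK'V.$$
If any answer differs from that of $f$, it returns $\ell=0$ and $u=\infty$. Otherwise it returns the stated bounds.

To prove soundness, let $F$ be a base function that gives the same answers as $f$, and let $x,q$ lie in its two balls. The tangent plane at $\mu+rv$ gives $d_F(x,\mu)\ge r\langle v,x-\mu\rangle-r^2/2$. So $\langle v,x-\mu\rangle\le r$ for all $v\in V$, and
$$\|x-\mu\|\le r\sqrt{K'},\qquad|\langle e,x-\mu\rangle|\le r.\tag{5}$$
The same holds for $q-\nu$. The tangent plane at $q$ gives
$$F(x)+F(q)-2F\big(\tfrac{x+q}2\big)\le d_F(x,q)\le F(x)+F(2q-x)-2F(q).$$

For the lower bound, put the origin at $c$. The tangent planes at $\mu$ and $\nu$ give $F(x),F(q)\ge\Delta^2/8-\Delta r/2$. The midpoint of $x$ and $q$ lies in the convex hull of $rK'V$, so its value is at most $(rK')^2/2$. This yields $\ell$.

For the upper bound, put the origin at $\nu$. Then $F(q)\ge0$ and $F(x)\le(\Delta+r)^2/2$. The point $2q-x$ lies in the convex hull of $-\mu+3rK'V$, so its value is at most $(\Delta+3rK')^2/2$. This yields $u$.

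In the reversed variant, let $\xi=x-\mu$ and $\zeta=\nabla F(q)-\nu$. For $v\in V$,
$$0\le d_F(\nu+rv,q)=d_F(\nu,q)+r^2/2-r\langle\zeta,v\rangle,$$
so $\zeta$ also satisfies the bounds in (5). Expanding the definitions,
$$d_F(x,q)=d_F(x,\mu)+d_F(\nu,q)+\tfrac12\Delta^2+\langle\mu-\nu,\xi-\zeta\rangle-\langle\xi,\zeta\rangle\ge\tfrac12\Delta^2-2\Delta r-r^2K'.$$

The two values of $\ell$ are positive for $\Delta/r\ge2K'+4$ and $\Delta/r\ge\sqrt{2K'}+4$ respectively. Claim 1 gives the matching lower bounds. $\square$

### 4.2 Bounded curvature

The adversary of Claim 1 is free to use extreme curvature. We now tell the rule that $f\in\mathcal C[1,\kappa]$. The adversary can still use directions that the rule has not examined, and the following definition makes those directions explicit.

**Definition 3.** A *lift* of $f\in\mathcal C[1,\kappa]$ is a function $F\in\mathcal C[1,\kappa]$ on $\mathbb R^D\times\mathbb R^k$, for some $k\ge0$, with $F(z,0)=f(z)$ and $\nabla F(z,0)=(\nabla f(z),0)$. Identifying $z$ with $(z,0)$, and keeping the same centers and radii, set
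$$m_\kappa(f)=\inf_{\text{lifts }F}m(F),\qquad M_\kappa(f)=\sup_{\text{lifts }F}M(F).$$

Errors are measured against the scale $\Lambda=R+S+\frac12\|\mu-\nu\|^2$. The main result of the paper is that $m_\kappa$ and $M_\kappa$ are the best bounds that can be certified cheaply.

**Claim 3.** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon<1$, $\kappa\ge1+2\varepsilon$ and $T=(2\kappa/\varepsilon)^c$.*

*(a) There is a rule, sound for $\mathcal C[1,\kappa]$, that on every $f\in\mathcal C[1+\varepsilon,\kappa-\varepsilon]$ and every pair of balls returns*
$$\ell\ge m_\kappa(f)-\varepsilon\Lambda,\qquad u\le M_\kappa(f)+\varepsilon\Lambda.$$
*It uses at most $T$ evaluations, $TD$ real arithmetic operations and $T$ eigendecompositions of $4\times4$ matrices.*

*(b) Fix any $f\in\mathcal C[1+\varepsilon,\kappa-\varepsilon]$ and any pair of balls. If a rule that is sound for $\mathcal C[1,\kappa]$ makes at most $N\ge1$ evaluations on this input, and $D\ge T\ln 2N$, then*
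$$\ell\le m_\kappa(f)+\varepsilon\Lambda,\qquad u\ge M_\kappa(f)-\varepsilon\Lambda.$$

The rule in (b) may even be designed for the given $f$, as long as it is sound for the class. We first set up a convex program, and then derive both parts from one statement about its approximate solutions.

**Normalization.** The case $\Lambda=0$ is trivial. Otherwise, replacing $f$ by $z\mapsto d_f(\nu+\sqrt\Lambda z,\nu)/\Lambda$ lets us assume that $\Lambda=1$, $\nu=0$, $f(0)=0$ and $\nabla f(0)=0$. Thus $\|\mu\|^2\le2$ and $\|\nabla f(z)\|\le\kappa\|z\|$.

Fix $P=(2\kappa/\varepsilon)^{c_0}$, where the absolute constant $c_0$ is large enough for the finitely many polynomial estimates below. Those estimates do not depend on the parameters
$$\beta=\frac{\varepsilon}{100P},\qquad\tau=\frac{\varepsilon^2}{100P^4},\qquad\eta=\frac{\tau\beta}2,\qquad\delta=\frac\eta P.$$

**Enlarging the radii.** Suppose that $F\in\mathcal C[1,\kappa]$, $0<\xi\le1$, $d_F(X,\mu)\le R+\xi$ and $d_F(Q,\nu)\le S+\xi$. Then
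$$m(F)-P\sqrt\xi\le d_F(X,Q)\le M(F)+P\sqrt\xi.\tag{6}$$
Indeed, $\mu+\frac R{R+\xi}(X-\mu)$ lies in $B_F(\mu,R)$ by convexity, and it is within $\sqrt{2\xi}$ of $X$ by (1). The same applies to $Q$. All these points have norm at most $4$, and there $d_F$ is $O(\kappa)$-Lipschitz in each argument.

**The convex program.** Take jets $J_1=(X,G_1,v_1)$ and $J_2=(Q,G_2,v_2)$ in $\mathbb R^D\times\mathbb R^k$. Encode them as $\omega=(A,\Gamma,v_1,v_2)$. Here $\Gamma$ is the Gram matrix of $X,Q,G_1,G_2$, and the $D\times4$ matrix $A$ holds their components in $\mathbb R^D$. Give $\omega$ the entrywise Euclidean norm. Consider the objective $d(\omega)=d(J_1,J_2)$ and the constraints

- (C1) $\lambda_{\min}(\Gamma-A^\top A)\ge0$;
- (C2) $\Phi(J_1,J_2)\ge0$ and $\Phi(J_2,J_1)\ge0$;
- (C3) $\Phi(J_i,j(z))\ge0$ and $\Phi(j(z),J_i)\ge0$, for $i=1,2$ and all $z\in\mathbb R^D$;
- (C4) $R-d(J_1,j(\mu))\ge0$ and $S-d(J_2,j(\nu))\ge0$.

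Expanding the inner products shows that the objective and the left sides of (C2)–(C4) are affine in $\omega$. We use these affine formulas for all $\omega$ with symmetric $\Gamma$. Their Lipschitz constants are at most $P$, or $P(1+\|z\|)$ in (C3). The coefficients of $\Gamma$ do not depend on $z$.

The left side of (C1) is concave. Any $\omega$ satisfying (C1) encodes actual jets in $\mathbb R^D\times\mathbb R^4$: take the extra coordinates from a square root of $\Gamma-A^\top A$.

Any lift, with points $X,Q$ in its two balls, gives a feasible $\omega$. These points have norm at most $2$, so $\|\omega\|\le B_0:=25\kappa^2$ and $0\le d(\omega)\le8\kappa$.

Call $\omega$ *nearly feasible* if $\|\omega\|\le B_0$ and every left side in (C1)–(C4) is at least $-\eta$.

**Claim 4.** *Let $f\in\mathcal C[1+\varepsilon,\kappa-\varepsilon]$, and let $\omega$ be nearly feasible. Then*
$$m(F)-\varepsilon/4\le d(\omega)\le M(F)+\varepsilon/4\tag{7}$$
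*for some lift $F$. Moreover, given any $N\ge1$ points with $D>48\delta^{-2}\ln2N$, inequality (7) holds for some $F\in\mathcal C[1,\kappa]$ on $\mathbb R^D$ itself that has the same jets as $f$ at those points.*

*Proof.* We first find a point that satisfies (C1)–(C3) with slack. The lift
$$F_0(z,t)=f(z)+\tfrac{1+\kappa}4\|t\|^2,\qquad t\in\mathbb R^2,$$
lies in $\mathcal C[1+\varepsilon,\kappa-\varepsilon]$. Its jets $J,J'$ at points $Y,Y'$ therefore satisfy
$$U_J\ge F_0+\tfrac\varepsilon2\|\cdot-Y\|^2,\qquad L_{J'}\le F_0-\tfrac\varepsilon2\|\cdot-Y'\|^2.$$
By (3), $\Phi(J,J')\ge\frac\varepsilon4\|Y-Y'\|^2$.

Encode the jets of $F_0$ at $(\mu,e_1)$ and $(\nu,e_2)$, where $e_1,e_2$ is the standard basis of $\mathbb R^2$. The code has norm at most $B_0$. Its slack is at least $\varepsilon/2$ in (C2). Since $1+\|z\|^2\le5(1+\|z-\mu\|^2)$, its slack is at least $\varepsilon(1+\|z\|^2)/20$ in (C3). Add $\beta I$ to its Gram matrix and call the result $\omega_0$. By the Lipschitz bounds, $\omega_0$ has slack at least $\beta$ in (C1) and (C2), and at least $\beta(1+\|z\|^2)$ in (C3).

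Now put $\omega'=(1-\tau)\omega+\tau\omega_0$. This point has slack at least $\eta$ in (C1) and (C2), and at least $\eta(1+\|z\|^2)$ in (C3). Since $\|\omega'-\omega\|\le P\tau$, it violates (C4) by at most $2P^2\tau$, and $|d(\omega')-d(\omega)|\le P^2\tau$.

Realize $\omega'$ by jets $J_1,J_2$ in $\mathbb R^D\times\mathbb R^4$. Theorem 1, applied to these two jets and all $j(z)$, gives a lift $F$. Inequality (6) with $\xi=3P^2\tau$ then gives (7), because
$$P\sqrt{3P^2\tau}+2P^2\tau\le\varepsilon/4.\tag{8}$$

It remains to fit the four extra dimensions inside $\mathbb R^D$. Let $Z$ consist of the given points together with $\mu$ and $\nu$. Let $W:\mathbb R^4\to\mathbb R^D$ be a uniformly random linear isometry. The cap bound, applied to each column of $W$, shows that for a fixed $y$ the inequality
$$\|W^\top y\|\le\delta\|y\|\tag{9}$$
fails with probability at most $8\exp(-\delta^2D/8)$.

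We require (9) for the four columns of the matrix $A$ of $\omega'$, and for $z$ and $\nabla f(z)$ with $z\in Z$. These are at most $2N+6$ nonzero vectors. Since $8(2N+6)\le(2N)^6$, a suitable $W$ exists.

Apply the map $(y,t)\mapsto y+Wt$ to the points and gradients of $J_1$ and $J_2$, keeping their values. This map fixes $\mathbb R^D$. For vectors $Y=(y,t)$ and $Y'=(y',t')$ with $y,y'$ satisfying (9), it changes $\langle Y,Y'\rangle$ by
$$|\langle W^\top y,t'\rangle+\langle t,W^\top y'\rangle|\le\delta\|Y\|\|Y'\|.$$

Each $\Phi$ and each $d$ consists of function values and $O(1)$ such inner products, with coefficients $O(1/\varepsilon)$. So (C2), (C4) and the objective change by at most $P\delta=\eta$. For $z\in Z$, (C3) changes by at most $\eta(1+\|z\|^2)$. The slack absorbs the changes in (C2) and (C3).

Theorem 1 now gives $F\in\mathcal C[1,\kappa]$ on $\mathbb R^D$ that has the two mapped jets and all $j(z)$, $z\in Z$. The radii are exceeded by at most $3P^2\tau$, and the objective is within $2P^2\tau$ of $d(\omega)$. Again (6) and (8) give (7). $\square$

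*Proof of Claim 3(b).* By the definition of $m_\kappa$, some lift gives a feasible $\omega$ with $d(\omega)\le m_\kappa(f)+\varepsilon/2$. Apply Claim 4 to the points that the rule evaluates, taking $T>48\delta^{-2}$. By (2),
$$\ell\le m(F)\le m_\kappa(f)+3\varepsilon/4.$$
The argument for $u$ is the same. $\square$

*Proof of Claim 3(a).* Fix a threshold $\gamma$ and add the constraint $\gamma-d(\omega)\ge0$. We try to refute this system with the relaxation method of Agmon, Motzkin and Schoenberg [5, 17].

Start from $\omega=0$. In each round, form the short list of affine inequalities described below. If one is violated by at least $\eta/2$, project $\omega$ onto its halfspace and then onto the ball $\|\omega\|\le B_0$. Otherwise give up.

The list contains (C2), (C4) and the added constraint.

For (C1), let $y$ be a unit eigenvector for the least eigenvalue of $\Gamma-A^\top A$, and let $b=Ay$. List the inequality
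$$y^\top\tilde\Gamma y-2\langle b,\tilde Ay\rangle+\|b\|^2\ge0$$
in the unknown $\tilde\omega$. It follows from (C1), and its value at the current $\omega$ is that least eigenvalue.

For (C3), let $\bar J_i$ be the jet in $\mathbb R^D$ read from $A$ and $v_i$. Up to constants independent of $z$, the left sides of (C3) are $\Phi(\bar J_i,j(z))$ and $\Phi(j(z),\bar J_i)$. By (3), each lies between $\min H$ and $H(z)$, where
$$H=U_{\bar J_i}-f\qquad\text{or}\qquad H=f-L_{\bar J_i},$$
respectively.

If $f\in\mathcal C[1+\varepsilon,\kappa-\varepsilon]$, then $H\in\mathcal C[\varepsilon,\kappa]$ and $\|\nabla H(0)\|\le2\kappa B_0$. Gradient descent from $0$ with step $1/\kappa$ then takes $O((\kappa/\varepsilon)\ln(P/\eta))$ steps to reach a point $z$ with
$$H(z)\le\min H+\eta/2,\qquad\|z\|\le4\kappa B_0/\varepsilon.$$
Whatever $f$ is, run this many steps for each of the four functions $H$. List the corresponding constraint at the final $z$ if the norm bound holds.

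Every listed inequality is implied by the system and is $P^2$-Lipschitz. Each update therefore lowers the squared distance to any solution of norm at most $B_0$ by at least $(\eta/(2P^2))^2$. After more than $(2B_0P^2/\eta)^2$ updates, declare $\gamma$ refuted. Since $f$ is a lift of itself, a refutation proves $m(f)>\gamma$. This holds for every $f\in\mathcal C[1,\kappa]$.

Suppose instead that the procedure gives up and $f\in\mathcal C[1+\varepsilon,\kappa-\varepsilon]$. Then $\omega$ is nearly feasible and $d(\omega)\le\gamma+\eta$. Claim 4 gives $m_\kappa(f)\le\gamma+\varepsilon/2$.

Run the procedure for all multiples $\gamma$ of $\varepsilon/4$ in $[0,8\kappa]$. Let $\ell$ be the largest refuted value, or $0$ if there is none. Then $\ell$ is sound, and $\ell\ge m_\kappa(f)-\varepsilon$ whenever $f\in\mathcal C[1+\varepsilon,\kappa-\varepsilon]$.

For $u$, use the constraint $d(\omega)-\gamma\ge0$ and return the smallest refuted value, or $8\kappa$ if there is none. All iteration counts are polynomial in $\kappa/\varepsilon$, and each step uses $O(D)$ arithmetic operations. $\square$

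### 4.3 The loss of the optimal bounds

We next compare the certifiable bounds with the true ones. We need an elementary sharp form of approximate symmetry; see [16] for general results of this type.

Let $F\in\mathcal C[a,b]$ and $k=\sqrt{b/a}$. Let $H(s)\in[a,b]$ be the second derivative of $F$ along the segment from $y$ to $x$, at the point $y+s(x-y)$. It exists for almost every $s$, and
$$k\,d_F(y,x)-d_F(x,y)=\|x-y\|^2\int_0^1\big(ks-(1-s)\big)H(s)\,ds.$$
The weight changes sign at $s_0=1/(1+k)$. Its negative part has mass $s_0/2$ and its positive part has mass $k^2s_0/2$. Hence
$$d_F(x,y)\le\sqrt{b/a}\;d_F(y,x),\tag{10}$$
with equality when $H=b$ before $s_0$ and $H=a$ after it.

**Claim 5.** *For every $f\in\mathcal C[1,\kappa]$ and every pair of balls,*
$$m(f)/\kappa\le m_\kappa(f)\le m(f),\qquad M(f)\le M_\kappa(f)\le\kappa M(f).$$
*If $S=0$, then $m_\kappa(f)=m(f)$ and $M_\kappa(f)=M(f)$.*

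*Proof.* Since $f$ is a lift of itself, $m_\kappa\le m$ and $M\le M_\kappa$.

Let $F$ be a lift, and let $X=(x,t)$ and $Q=(q,t')$ lie in its balls. Convexity gives $F(x,t)\ge f(x)$, so $d_F(X,z)\ge d_f(x,z)$ for all $z\in\mathbb R^D$. The same holds for $Q$. Thus $x$ and $q$ lie in the balls of $f$, and by (1),
$$d_F(X,Q)\ge\tfrac12\|x-q\|^2\ge m(f)/\kappa.$$
If $S=0$, then $Q=\nu$ and $d_F(X,\nu)\ge d_f(x,\nu)\ge m(f)$.

For the maximum, put $E=\max\{d_f(z,\nu):z\in B_f(\mu,R)\}$. The function $h(z)=d_f(z,\nu)-d_f(z,\mu)$ is affine. It attains its maximum over $B_f(\mu,R)$ at a boundary point, where $d_f(z,\mu)=R$. Therefore
$$d_F(X,\nu)=d_F(X,\mu)+h(x)\le R+\max_{B_f(\mu,R)}h\le E.$$
This settles the case $S=0$.

In general, use the three-point identity
$$d_F(X,Q)=d_F(X,\nu)+d_F(\nu,Q)+\langle\nabla F(Q)-\nabla F(\nu),\nu-X\rangle.\tag{11}$$
Together with (1) and (10), it gives
$$M_\kappa(f)\le E+\sqrt\kappa\,S+2\sqrt{\kappa ES}.\tag{12}$$

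To bound $M(f)$ from below, let $x$ attain $E$. Write $\nu-x=\|\nu-x\|e$ with $e$ a unit vector, and choose $q=\nu+se$, $s\ge0$, with $d_f(q,\nu)=S$. By (1), $\|\nu-x\|\ge\sqrt{2E/\kappa}$. Applying (1) to the restriction of $f$ to this line gives $\langle\nabla f(q)-\nabla f(\nu),e\rangle\ge\sqrt{2S}$. So (10) and (11) yield
$$M(f)\ge E+S/\sqrt\kappa+2\sqrt{ES/\kappa}.$$
Multiplying by $\kappa$ and comparing with (12) finishes the proof. $\square$

The case $S=0$ accounts for the exact tests of [11]: against a single query, the extra dimensions give the adversary nothing.

## 5 Extremal examples

We show that neither factor $\kappa$ can be reduced. The example for exclusion also gives hardness outside the black-box model.

**Claim 6.** *Fix $1\le\alpha<\kappa$.*

*(a) There is an $\varepsilon_0>0$ with the following property. A rule that is sound for $\mathcal C[1,\kappa]$ and always returns $\ell\ge m(f)/\alpha-\varepsilon_0\Lambda$ needs $e^{\Omega(D)}$ evaluations in the worst case. So does one that always returns $u\le\alpha M(f)+\varepsilon_0\Lambda$. The constants depend on $\alpha$ and $\kappa$.*

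*(b) Approximating $m(f)$ within a factor $\alpha$ is NP-hard when the dimension is part of the input and $f$ is an explicit piecewise polynomial formula, promised to lie in $\mathcal C[1,\kappa]$.*

*Proof.* Let $\varepsilon>0$ be small, and put $a=1+2\varepsilon$ and $b=\kappa-2\varepsilon$.

*Inclusion.* Let $f(x)=\varphi(\|x\|)$, where $\varphi(0)=\varphi'(0)=0$. With $s_0$ as in (10), set $\varphi''=b$ on $[0,s_0]$ and $\varphi''=a$ afterwards. Then $f\in\mathcal C[a,b]$.

Take $\mu=\nu=0$, $R=0$ and $S=\varphi(1)$. The divergence $d_f(0,q)=\int_0^{\|q\|}s\varphi''(s)\,ds$ increases with $\|q\|$. The equality case of (10) thus gives $M(f)=S\sqrt{a/b}$.

The same equality case, after rescaling, gives a function $\psi\in\mathcal C[1,\kappa]$ on $\mathbb R$ and a point $t_0$ with
$$\psi(0)=\psi'(0)=0,\qquad d_\psi(t_0,0)=S,\qquad d_\psi(0,t_0)=\sqrt\kappa\,S.$$
The lift $f(x)+\psi(t)$ shows that $M_\kappa(f)/M(f)\ge\sqrt{\kappa b/a}$. This tends to $\kappa$ as $\varepsilon\to0$.

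*Exclusion.* Let $f=\frac b2\|\cdot\|^2$, $\nu=-\mu=(r+1)e_1$ and $R=S=br^2/2$, with $r$ chosen below. The balls are at Euclidean distance $2$, so $m(f)=2b$.

Let $p$ be the even, continuously differentiable function with $p(0)=p'(0)=0$ whose second derivative on $[0,\infty)$ is $a-b$ on $[0,2]$, then $\varepsilon$ until $p'$ returns to zero, and $0$ from there on. Then $p\le0$, and both $p$ and $p'$ are bounded.

Let $\chi:\mathbb R^n\to[0,1]$ vanish near the origin. Suppose its gradient has norm and Lipschitz constant at most $C_\chi$. Define
$$F(x,t)=\tfrac b2\big(\|x\|^2+\|t\|^2\big)+p(x_1)\,\chi(t/\lambda).$$
The gradient of $F$ is Lipschitz. Almost everywhere, its Hessian is a diagonal matrix with entries in $[a,b+\varepsilon]$ plus a matrix of norm at most
$$2C_\chi\sup|p'|/\lambda+C_\chi\sup|p|/\lambda^2.$$
Some $\lambda=O_{\kappa,\varepsilon}(1+C_\chi)$ makes this at most $\varepsilon$. Then $F\in\mathcal C[1,\kappa]$, and $F$ is a lift of $f$.

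Set $r=1+\lambda^2n/\varepsilon$, and suppose that $\chi(t^*)=1$ for some $t^*\in\{-1,1\}^n$. The points
$$X=\big(-(1+\varepsilon)e_1,\lambda t^*\big),\qquad Q=\big((1+\varepsilon)e_1,\lambda t^*\big)$$
lie in the two balls of $F$, because $p\le0$ and $(r-\varepsilon)^2+\lambda^2n\le r^2$. On the segment between them, $F$ has second derivative $a$. Hence
$$m(F)\le2a(1+\varepsilon)^2.$$
Taking $n=1$ and any such $\chi$ gives $m_\kappa(f)\le m(f)\,a(1+\varepsilon)^2/b$. The last factor tends to $1/\kappa$.

*Part (a).* Choose $\varepsilon$ so that both gaps exceed $\alpha$. In both examples, $\Lambda$ and the bounds just obtained are independent of $D$. So some $\varepsilon_0\in(0,\varepsilon]$, independent of $D$, satisfies
$$m_\kappa(f)+2\varepsilon_0\Lambda<m(f)/\alpha\qquad\text{and}\qquad M_\kappa(f)-2\varepsilon_0\Lambda>\alpha M(f)$$
in the exclusion and inclusion examples respectively. Claim 3(b), with accuracy $\varepsilon_0$, forces $\ln2N>D/T$.

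*Part (b).* By decreasing $\kappa$ slightly, we may take $\kappa$ and $\varepsilon$ rational. Fix a continuously differentiable, piecewise quadratic $\sigma:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Given a nonempty 3-CNF formula on $n$ variables, let
$$\chi(t)=\prod_{\text{clauses }C}\Big(1-\prod_{\text{literals of }C}\big(1-\sigma(\pm t_i)\big)\Big),$$
where $i$ and the sign are those of the literal. This function vanishes near the origin, and $C_\chi$ is polynomial in the size of the formula. Use the exclusion construction with $x\in\mathbb R$, and take $F$ as the input.

If $\chi(t)>0$ anywhere, the signs of $t$ satisfy the formula. So an unsatisfiable formula gives $\chi\equiv0$ and $m(F)=2b$. A satisfying assignment $t^*$ has $\chi(t^*)=1$, and then $m(F)\le2a(1+\varepsilon)^2<2b/\alpha$. $\square$

## 6 Conclusion

Exact black-box pruning is cheap for one query and exponentially expensive for a ball of queries. Without curvature information, even Euclidean balls must be about $D/\ln N$ radii apart before they can be separated. With a curvature interval $[1,\kappa]$ that holds with some margin, the lifted program gives the best bounds that can be cheaply certified on each input, and its worst-case loss is exactly $\kappa$.

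The lower bounds also indicate what a better dual-tree method must use. It can exploit the formula of a particular divergence; for the KL-divergence, joint convexity makes the exclusion test a convex program. It can also store more than a ball at each node. Our oracle bounds apply to neither approach.

We have not optimized the polynomial in Claim 3 or tested the rule experimentally. A practical solver for the lifted program is a natural next step.
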